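\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{\mathsf c}
\newcommand{\vv}{\mathsf v}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\aGD}{\alpha_{\rm GD}}

\begin{document}

\title{Spherical perceptron with limited errors --\\ the exact size of the gap in the Gardner--Derrida bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

A spherical perceptron stores more random patterns if a fraction $f$ of them may be stored incorrectly. Gardner and Derrida predicted the resulting capacity, and Stojnic proved that their prediction is an upper bound. In this paper we determine, for Gaussian patterns, by how much this bound exceeds the true capacity. Put $\ell=\log(1/f)$. For margins $\kappa\ge0$ in a bounded range and for every admissible $f$, the relative excess is within constant factors of $f^3\ell^4/(\kappa^2+f\ell^{3/2})$. As $f\to0$ we also identify the leading constant. The excess is asymptotic to a multiple of $f^3\ell^4$ when $\kappa>0$ and to a multiple of $f^2\ell^{5/2}$ when $\kappa=0$, and one scaling function describes the passage between the two laws. For $\kappa<0$ we find the leading term of the capacity gained by allowing errors. The proofs start from the recently established formula for the free energy of the spherical perceptron.

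\vspace*{0.25in}\noindent{\bf Index Terms: Perceptron with errors; storage capacity; replica symmetry breaking}.

\section{Introduction}

This paper is about the number of random patterns that a spherical perceptron can store with margin $\kappa$ when it may fail on a fraction $f$ of them. We write $\alpha_*(\kappa,f)$ for this number divided by the dimension. Gardner \cite{Gar} computed the error-free capacity $\alpha_c(\kappa)$ for $\kappa\ge0$. Gardner and Derrida \cite{GD} extended the computation to $f>0$ and obtained an explicit prediction $\aGD(\kappa,f)$. Stojnic \cite{Sto} proved that $\alpha_*\le\aGD$. He also gave a refined upper bound, whose numerical values led him to suggest that $\aGD$ is not exact but may be close to the truth.

The free energy of the spherical perceptron is now known rigorously \cite{OAI}, and it leads to a formula for $\alpha_*$. That formula is an optimization over functions of the value of a stochastic control problem, and the distance between $\alpha_*$ and $\aGD$ cannot be read off from it. Here we compute this distance. Put $\ell=\log(1/f)$. For $0\le\kappa\le\kappa_0$ and every admissible $f$ we prove
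\begin{equation}\label{eq:i1}
1-\frac{\alpha_*(\kappa,f)}{\aGD(\kappa,f)}\asymp\frac{f^3\ell^4}{\kappa^2+f\ell^{3/2}},
\end{equation}
with constants depending only on $\kappa_0$. So the bound of \cite{Sto} is lowered throughout its range and is matched by a lower bound. As $f\to0$ our two bounds agree in the leading constant:
\begin{equation}\label{eq:i2}
\aGD(\kappa,f)-\alpha_*(\kappa,f)\sim
\begin{cases}
\dfrac{32\,\K(1)\,\alpha_c(\kappa)^2}{(\kappa^2\Phi(\kappa)+\kappa\varphi(\kappa))^2}\,f^3\ell^4,&\kappa>0,\\[3mm]
96\pi\,\K(0)\,f^2\ell^{5/2},&\kappa=0.
\end{cases}
\end{equation}
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\K:[0,1]\to[10^{-3},10^{-1}]$ is a universal function defined in \eqref{eq:K}. For $\kappa<0$ we prove
\begin{equation}\label{eq:i3}
\alpha_*(\kappa,f)=\alpha_0+(2\sigma(\kappa)+o(1))\,\alpha_0^2\,f\ell,\qquad \alpha_0=\alpha_*(\kappa,0+),
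\end{equation}
where $\sigma(\kappa)\in(0,1)$ is defined in \eqref{eq:sigma}. The Gardner--Derrida formula has the same expansion with $\alpha_c$ in place of $\alpha_0$ and $1$ in place of $\sigma$. We know of no earlier derivation of \eqref{eq:i1}--\eqref{eq:i3}, rigorous or heuristic.

Section \ref{sec:setup} describes the model and Section \ref{sec:known} reviews earlier work. Section \ref{sec:var} puts the capacity into a convenient variational form. Section \ref{sec:pos} proves \eqref{eq:i1} and \eqref{eq:i2}, which are collected in our main result, Theorem \ref{thm:main}. Section \ref{sec:neg} proves \eqref{eq:i3}, and Section \ref{sec:conc} contains closing remarks.

\section{Mathematical setup}\label{sec:setup}

Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries and rows $H_i$, where $m=\lfloor\alpha n\rfloor$. A unit vector $\x$ stores pattern $i$ if $H_i\x\ge\kappa$. The smallest possible fraction of errors is
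\[
e_n=\min_{\|\x\|_2=1}\frac1m\#\{i:H_i\x<\kappa\}.
\]
A fixed $\x$ errs on a fraction close to $\Phi(\kappa)$, so the admissible range of $f$ is $0<f<\Phi(\kappa)$. An event has overwhelming probability if its complement is exponentially unlikely in $n$. The storage capacity $\alpha_*(\kappa,f)$ is the number such that, with overwhelming probability, $e_n\le f$ when $\alpha<\alpha_*$ and $e_n>f$ when $\alpha>\alpha_*$. Its existence is part of Theorem \ref{thm:var}.

Throughout, $B$ is a standard Brownian motion on $[0,1]$ with filtration $(\F_t)$. We put $Y_t=\kappa+B_t$ and $Y=Y_1$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Spherical perceptron -- known results}\label{sec:known}

\subsection{Statistical mechanics}

Gardner's formula is $\alpha_c(\kappa)=1/\E Y_+^2$. For the prediction with errors \cite{GD}, define $x>0$ and $\mu$ by
\begin{equation}\label{eq:GD}
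\Pp(Y>x)=f,\qquad \mu=\E[Y^2;0<Y\le x],
\end{equation}
and set $\aGD(\kappa,f)=1/\mu$. One may think of $Y$ as the amount by which a pattern misses the margin. Patterns with $0<Y\le x$ are repaired at price $Y^2$, and those with $Y>x$ are abandoned.

Bouten \cite{Bou} observed that the discontinuity at $x$ makes this replica symmetric solution unstable. Solutions with one and two steps of symmetry breaking were studied in \cite{MEZ,WS}, and Gy\"orgyi and Reimann \cite{GR} proposed the solution with continuous symmetry breaking. For $\kappa<0$ symmetry breaking is predicted even without errors \cite{FPSUZ}. Section \ref{sec:pos} can be read as a computation of how much Bouten's instability costs.

\subsection{Rigorous results -- capacity}

Gardner's formula for $\kappa\ge0$ was proved by Shcherbina and Tirozzi \cite{ST}. Bounds on the error-free capacity for $\kappa<0$ are in \cite{StoNeg,MZZ}. The result that we improve is the following.

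\begin{theorem}[\cite{Sto}]\label{thm:sto}
If $\alpha>\aGD(\kappa,f)$, then $e_n>f$ with overwhelming probability.
\end{theorem}

The refined bound of \cite{Sto} has an additional parameter and was evaluated numerically. At the smallest error fractions tabulated there it coincides with $\aGD$. That paper gives no lower bound for $f>0$.

\subsection{Rigorous results -- free energy}

The formula of \cite{GR} was proved in the preprint \cite{OAI}; see \cite{CM} for an account of concurrent proofs. It is the only result about perceptrons that our proofs use.

\begin{theorem}[{\cite[main theorem]{OAI}}]\label{thm:oai}
Let $U$ be bounded and continuous, and let $p_n=\frac1n\log\int\exp(\sum_iU(H_i\x))\,d\x$, where $d\x$ is the uniform probability measure on the unit sphere. Then $p_n$ converges in probability and in expectation to
\[
\inf_{\mathsf m}\Big\{\alpha\sup_v\E\Big[U\Big(B_1+\int_0^1\mathsf m v\,dt\Big)-\frac12\int_0^1\mathsf m v^2dt\Big]
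+\frac12\int_0^1\Big(\frac1{\int_t^1\mathsf m}-\frac1{1-t}\Big)dt\Big\}.
\]
Here $\mathsf m:[0,1]\to[0,1]$ is nondecreasing, and $v$ is progressively measurable with $\E\int\mathsf m v^2<\infty$.
\end{theorem}

\section{Storage capacity with errors}\label{sec:var}

We first take the zero temperature limit in Theorem \ref{thm:oai}. This step is routine. Closely related zero temperature functionals and martingale duals appear in the work of Montanari and Zhou \cite{MZ}, and Mourrat \cite{Mou} rewrote the Parisi formula in terms of martingales.

For $M\in L^2(\F_1)$ write $M=\E M+\int_0^1\dot M_t\,dB_t$. For a bounded positive function $w$ on $[0,1]$ put
\[
\|M\|_w^2=w(0)(\E M)^2+\int_0^1w(t)\,\E\dot M_t^2\,dt,\qquad |w|=\int_0^1w .
\]
Let $\W$ consist of the functions $w=1/\lambda$, where $\lambda:[0,1]\to(0,\infty)$ is continuous, nonincreasing, concave and piecewise affine. We write $\gamma=-\lambda'$. Then $w'=\gamma w^2$ is nonnegative and nondecreasing. Set
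\[
V_M(s)=\E\Var(M\mid\F_{1-s}),\qquad Q_w(M)=\int_0^1w'(1-s)V_M(s)\,ds,\qquad I_w=\int_0^1w'(1-s)\,s\,ds .
\]
For an event $A$ we abbreviate $V_{\one_A}$ to $V_A$. Since $V_M(s)=\int_{1-s}^1\E\dot M_t^2dt$, Fubini's theorem gives, for $w\in\W$,
\begin{equation}\label{eq:split}
\|M\|_w^2=w(0)\,\E M^2+Q_w(M),\qquad |w|=w(0)+I_w .
\end{equation}

\begin{lemma}\label{lem:control}
Let $\gamma\ge0$ be bounded and measurable, let $c>0$, and let $w(t)=(c+\int_t^1\gamma)^{-1}$. Then
\[
\|M\|_w^2=\min_v\E\Big[\int_0^1\gamma v^2dt+\frac1c\Big(M-\int_0^1\gamma v\,dt\Big)^2\Big].
\]
\end{lemma}
\begin{proof}
Let $v^*_t=w(0)\E M+\int_0^tw\dot M\,dB$. Integration by parts gives $M=\int\gamma v^*dt+cv_1^*$, and the It\^o isometry shows that the value at $v^*$ is $\|M\|_w^2$. The functional is convex. Its derivative at $v^*$ in a direction $v$ is $2\E\int\gamma v_t(v_t^*-v_1^*)dt=0$.
\end{proof}

Define
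\begin{equation}\label{eq:mustar}
F_w(L)=\inf_M\big\{\|M\|_w^2+L\,\Pp(M<Y)\big\},\qquad
\mu_*(\kappa,f)=\sup_{w\in\W,\ L>0}\frac{F_w(L)-Lf}{|w|}.
\end{equation}
The choice $w\equiv1$, $L=x^2$ gives $\mu_*\ge\mu$, which corresponds to Theorem \ref{thm:sto}. The choice $M=Y$ gives $\mu_*\le1+\kappa^2$.

\begin{theorem}\label{thm:var}
For every $\kappa$ and $0<f<\Phi(\kappa)$ the storage capacity exists and equals $1/\mu_*(\kappa,f)$.
\end{theorem}
\begin{proof}
Let $\psi$ be bounded and Lipschitz, and let $e_n(\psi)=\min_{\x}\frac1m\sum_i\psi(\kappa-H_i\x)$. We claim that, in probability,
\begin{equation}\label{eq:ground}
e_n(\psi)\to\sup_{w\in\W}\big\{F_w[\psi]-|w|/\alpha\big\},\qquad F_w[\psi]=\inf_M\big\{\|M\|_w^2+\E\psi(Y-M)\big\}.
\end{equation}
Apply Theorem \ref{thm:oai} with $U(y)=-\frac\beta2\psi(\kappa-y)$. With overwhelming probability $\|H\|\le C\sqrt n$, and then the function minimized in $e_n(\psi)$ has a bounded Lipschitz constant. A cap of radius $1/\beta$ has measure at least $(3\beta)^{-n}$. Hence $-2p_n/(\alpha\beta)=e_n(\psi)+O(\beta^{-1}\log\beta)+o(1)$. Put $\gamma=\beta\mathsf m$ and $\Gamma(t)=\int_t^1\gamma$, and replace $(B,v)$ by $(-B,\beta v)$. The limit of $-2p_n/(\alpha\beta)$ becomes $\sup_\gamma\{\mathcal U(\gamma)-S_\beta(\gamma)/\alpha\}$, where
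\[
\mathcal U(\gamma)=\inf_v\E\Big[\psi\Big(Y-\int\gamma v\Big)+\int\gamma v^2\Big],\qquad
S_\beta(\gamma)=\int_0^1\Big(\frac1{\Gamma(t)}-\frac1{\beta(1-t)}\Big)dt .
\]
It remains to let $\beta\to\infty$ in this supremum.

Given $w=1/\lambda\in\W$, take $\Gamma(t)=\min(\lambda(t),\beta(1-t))$, which is admissible for large $\beta$. Then $S_\beta\le|w|$. Lemma \ref{lem:control} with $c\downarrow0$ shows that $\|\int\gamma v\|_w^2\le\E\int\gamma v^2$. Hence $\mathcal U(\gamma)\ge F_w[\psi]$.

Conversely, given $\gamma$, take $w=1/(\Gamma+c)$ with $c=1/\beta$. Since $\psi(y+z)\le\psi(y)+z^2/c+c\operatorname{Lip}(\psi)^2/4$, Lemma \ref{lem:control} gives $\mathcal U(\gamma)\le F_w[\psi]+O(1/\beta)$. The function $y\mapsto1/y-1/(y+c)$ decreases and $\Gamma(t)\le\beta(1-t)$, so $|w|\le S_\beta(\gamma)+\beta^{-1}\log(1+\beta^2)$. A fine piecewise affine interpolation of $\Gamma+c$ gives an element of $\W$ that dominates $w$ and has almost the same integral. This proves \eqref{eq:ground}. As a function of $H$, $e_n(\psi)$ is $O(n^{-1/2})$-Lipschitz, so fixed deviations from the limit are exponentially unlikely.

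Let $e(\kappa)=\sup_{w\in\W}\{F_w(1)-|w|/\alpha\}$. Since $F_w(L)=LF_{w/L}(1)$, we have $e(\kappa)\le f$ if and only if $\mu_*(\kappa,f)\le1/\alpha$. Place Lipschitz functions between $\one\{y>\delta\}$, $\one\{y>0\}$ and $\one\{y>-\delta\}$. For all $\delta,\delta'>0$, \eqref{eq:ground} then gives
\[
e(\kappa-\delta)-\delta'\le e_n\le e(\kappa+\delta)+\delta'
\]
with overwhelming probability. The function $\mu_*$ is convex in $f$ and nondecreasing in $\kappa$. Replacing $M$ by $M+\delta$ shows that $\mu_*(\kappa+\delta,f)\le(1+\delta)(\mu_*(\kappa,f)+\delta)$. Thus $\mu_*$ is continuous. If $1/\alpha<\mu_*(\kappa,f)$, it follows that $e(\kappa-\delta)>f$ for small $\delta$. If $1/\alpha>\mu_*(\kappa,f)$, it follows that $e(\kappa+\delta)\le f-\delta$ for small $\delta$.
\end{proof}

We need one tool for each direction of \eqref{eq:mustar}. An event $A\in\F_1$ will play the role of the set of abandoned patterns. Put $M_A=Y_+\one_{A^c}$ and $A_0=\{Y>x\}$. For $y>0$ let
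\[
D_y(A)=\E\big[\,|Y_+^2-y^2|\,;\,A\triangle\{Y>y\}\big],\qquad D=D_x .
\]
Then
\begin{equation}\label{eq:D}
\E M_A^2+y^2\Pp(A)=\E\min(Y_+^2,y^2)+D_y(A)\le\mu+y^2f+D_y(A),
\end{equation}
with equality when $y=x$. A \emph{mixture} is a finite family with probability weights, and a bar denotes the average over a mixture.

\begin{lemma}\label{lem:tests}
(a) Let $w\in\W$ and $w(0)=1$. For every $M$, with $A=\{M<Y\}$, we have $\|M\|_w^2\ge\E M_A^2+Q_w(M_A)/w(1)$. Consequently
\begin{equation}\label{eq:test}
|w|(\mu_*-\mu)\ge\inf_A\mathcal B(A),\qquad \mathcal B(A)=D(A)+\frac{Q_w(M_A)}{w(1)}-\mu I_w .
\end{equation}
(b) Suppose that a mixture of random variables $M$ satisfies $\overline{\Pp(M<Y)}\le f$, $\overline{\E M^2}\le\mu'$, and $\int_0^r(\mu's-\overline{V_M}(s))\,ds\ge0$ for all $r\in[0,1]$. Then $\mu_*\le\mu'$.
\end{lemma}
\begin{proof}
(a) Since $M_A(M-M_A)\ge0$, we have $\E M^2\ge\E M_A^2+\E(M-M_A)^2$. The quadratic form $Q_w$ satisfies $0\le Q_w(N)\le(w(1)-1)\E N^2$. The triangle and Cauchy--Schwarz inequalities therefore give $Q_w(M_A)\le w(1)\big(Q_w(M)+\E(M-M_A)^2\big)$. The first claim follows from \eqref{eq:split}. For \eqref{eq:test}, take $L=x^2$ and use \eqref{eq:D}.

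(b) For $w\in\W$ the function $s\mapsto w'(1-s)$ is a positive superposition of indicators of intervals $[0,r]$. Hence $\overline{Q_w(M)}\le\mu'I_w$, and \eqref{eq:split} gives $F_w(L)\le\mu'|w|+Lf$.
\end{proof}

\section{Positive spherical perceptron with limited errors ($\kappa\ge0$)}\label{sec:pos}

The Gardner--Derrida choice $M_{A_0}$ fails the last condition of Lemma \ref{lem:tests}(b), because its jump at $x$ contributes a multiple of $\sqrt s$ to $V_M(s)$. To remove this contribution one has to decide which patterns to abandon slightly before time $1$, and some of these decisions turn out to be wrong. We will show that the gap is the least possible cost of the wrong decisions.

\subsection{A limiting decision problem}

Fix $T>0$ and let $Z_t=z+W_t$, where $W$ is a Brownian motion with filtration $(\mathcal G_t)$. We give the starting point Lebesgue measure and write $\mathbf E=\int dz\,\E_z$. A \emph{rule} is a measurable $\{0,1\}$-valued function $\eta$ of $(Z_t)_{t\le T}$. Let $\eta_0=\one\{Z_T>0\}$, and call $\eta$ \emph{local} if it equals $\eta_0$ whenever $|z|$ is large enough. Put
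\[
\cc(\eta)=\mathbf E[|Z_T|;\eta\ne\eta_0]=\mathbf E[(Z_T)_+-Z_T\eta],\qquad
\vv_\eta(s)=\mathbf E\Var(\eta\mid\mathcal G_{T-s}).
\]
Let $\Theta$ be the set of nonnegative nonincreasing step functions on $[0,\infty)$ with bounded support. For $\theta\in\Theta$ supported in $[0,T]$ define
\[
j_T(z)=\inf_\eta\E_z\Big[(Z_T)_+-Z_T\eta+\int_0^T\theta(s)\Var(\eta\mid\mathcal G_{T-s})\,ds\Big],\qquad J(\theta)=\int j_T(z)\,dz .
\]
For a fixed functional $\eta$ of $W$, the expectation is $1$-Lipschitz in $z$. So nearly optimal functionals can be chosen measurably in $z$, and $J(\theta)=\inf_\eta\{\cc(\eta)+\int\theta\vv_\eta\}$. For $T'>T$, conditioning on $\mathcal G_{T'-T}$ shows that $j_{T'}$ is a Gaussian convolution of $j_T$. Thus $J$ does not depend on $T$. For $p\in[0,1]$ define
\begin{equation}\label{eq:K}
g_p(s)=ps+(1-p)s^{3/2},\qquad \K(p)=\sup_{\theta\in\Theta}\Big\{J(\theta)-\int_0^\infty\theta g_p\Big\}.
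\end{equation}

The functional $J$ can be computed by Gaussian integrations. Write $2\eta-1$ as a spin, linearize the square of its conditional mean, and use the control representation of \cite{AC}. This gives
\[
J(\theta)=\frac12\int\Big(\E|z+W_T|+\frac12\int\theta-\Psi(T,z)\Big)dz,\qquad
\partial_s\Psi=\tfrac12\big(\Psi_{zz}+\theta(s)\Psi_z^2\big),\quad\Psi(0,z)=|z| .
\]
The equation for $\Psi$ is the zero temperature Parisi equation of the Sherrington--Kirkpatrick model. The proofs below do not use this form.

\begin{lemma}\label{lem:K}
The function $\K$ is continuous and $10^{-3}\le\K\le10^{-1}$. For $p\in[0,1]$, $T\ge1$, $\delta>0$ and a finite set $\mathcal R\subset(0,T]$, there is a mixture of local rules with
\[
\bar\cc\le\K(p)+\delta,\qquad \int_0^r\bar\vv\le\int_0^rg_p\quad(r\in\mathcal R).
\]
\end{lemma}
\begin{proof}
We have $\vv_{\eta_0}(s)=\sqrt s\int\Phi(1-\Phi)=\sqrt{s/\pi}$. Let $d=\mathbf E|\eta-\eta_0|$. The law of $Z_T$ is Lebesgue measure, so $\cc(\eta)\ge d^2/4$. Also $|\vv_\eta-\vv_{\eta_0}|\le d$. Minimizing over $d$ gives $J(\theta)\ge\int\theta(s)\sqrt{s/\pi}\,ds-(\int\theta)^2$. With $\theta=\frac14\one_{[0,4/(9\pi)]}$ this yields $\K\ge1/(81\pi^2)>10^{-3}$.

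Since $\int(\E(z+W_s)_+-z_+)\,dz=s/2$, the rule $\eta_1=\one\{Z_{T-1/5}>0\}$ has $\cc(\eta_1)=1/10$. Moreover
\[
\int_0^r\vv_{\eta_1}=\frac2{3\sqrt\pi}\Big(r-\frac15\Big)_+^{3/2}<\min\Big(\frac{r^2}2,\frac{2r^{5/2}}5\Big)\le\int_0^rg_p .
\]
It suffices to check the strict inequality at $r=4/5$ and $r=1/2$, where the two ratios are largest. Every $\theta$ is a positive combination of indicators $\one_{[0,r]}$, so $\K\le1/10$. A finite, convex, lower semicontinuous function on $[0,1]$ is continuous, and this applies to $\K$.

Finally, minimize $\bar\cc$ over mixtures of rules of finite cost, subject to the finitely many linear constraints indexed by $\mathcal R$. The rule $\eta_1$ is strictly feasible. By Lagrange duality the infimum equals the supremum in \eqref{eq:K} restricted to positive combinations of $\one_{[0,r]}$, $r\in\mathcal R$. So it is at most $\K(p)$. Take a nearly optimal mixture and add $\eta_1$ with a small weight, which makes the constraints strict. Then replace each rule by $\eta_0$ for $|z|>R$. This does not increase $\cc$, and it increases $\vv$ by at most $\int_{|z|>R}\Var_z(\eta_0)\,dz$, which tends to $0$ as $R\to\infty$.
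\end{proof}

\subsection{Probabilistic estimates}

Let $0\le\kappa\le\kappa_0$. With $x$ as in \eqref{eq:GD}, set
\begin{equation}\label{eq:ab}
\rho=\varphi(x-\kappa),\qquad\varepsilon=x^2\rho,\qquad a=\kappa^2\Phi(\kappa)+\kappa\varphi(\kappa),\qquad b=\frac{2\varphi(\kappa)}{3\sqrt\pi}.
\end{equation}
Define $h>0$, $p\in[0,1]$ and $\Delta$ by
\begin{equation}\label{eq:h}
ah+bh^2=\varepsilon,\qquad p=\frac{ah}{\varepsilon},\qquad \Delta=2x\rho h^2=\frac{2\varepsilon h^2}x .
\end{equation}
Until the end of Section \ref{sec:lower} we work along an arbitrary sequence of pairs $(\kappa,f)$ with $f\to0$ and $p\to p_\infty$. We write $g=g_{p_\infty}$. Our aim is to prove
\begin{equation}\label{eq:aim}
(\mu_*-\mu)/\Delta\to\K(p_\infty).
\end{equation}
Gaussian tail estimates, the identity $\E Y_+^2=\Phi(\kappa)+a$, and \eqref{eq:h} give
\begin{equation}\label{eq:scales}
x^2\sim2\ell,\qquad\rho\sim xf,\qquad\mu=\Phi(\kappa)+a+O(\varepsilon/x),\qquad c\varepsilon\le h\le C\sqrt\varepsilon .
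\end{equation}
In particular $x\sqrt h\to0$. Splitting according to whether $|Y-x|\le u$, we get
\begin{equation}\label{eq:symdiff}
\Pp(A\triangle A_0)\le3\rho u+\frac{D(A)}{xu}\qquad(0<u\le\sqrt h).
\end{equation}
Differentiating a bivariate normal probability in the correlation gives the classical identity
\begin{equation}\label{eq:plackett}
V_{\{Y>y\}}(s)=\frac1{2\pi}\int_{1-s}^1\frac{e^{-(y-\kappa)^2/(1+q)}}{\sqrt{1-q^2}}\,dq .
\end{equation}
It implies $V_{A_0}(s)\le\rho\sqrt s$.

Let $G=\max(Y,\zeta)$ with $0\le\zeta=O(\varepsilon/x)$. Then $\dot G_t=\Pp(Y>\zeta\mid\F_t)$, so
\begin{equation}\label{eq:VG}
V_G(s)=\Phi(\kappa-\zeta)\,s-\int_0^sV_{\{Y>\zeta\}}(r)\,dr .
\end{equation}
By \eqref{eq:plackett}, the last integral is at least $cs^{3/2}$ on $[0,1]$, and it is $(b+o(1))s^{3/2}$ as $s,\zeta\to0$. Combining this with \eqref{eq:h} and \eqref{eq:scales}, we obtain for each fixed $T\ge1$
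\begin{align}
\mu h^2s-V_G(h^2s)&=\varepsilon h\,(g(s)+o(1))&&\text{uniformly for }0\le s\le T,\label{eq:slack1}\\
\mu s-V_G(s)&\ge(c_1\sqrt T-o(1))\,\varepsilon\sqrt s&&\text{uniformly for }Th^2\le s\le1.\label{eq:slack2}
\end{align}
Here $c_1>0$ depends only on $\kappa_0$. For \eqref{eq:slack2} we used $a\sqrt s+bs\ge\sqrt T\,\varepsilon$ when $s\ge Th^2$.

The next lemma separates the effect of the jump from that of the continuous part $G$.

\begin{lemma}\label{lem:dec}
If $\Pp(A)\le2f$ and $M=G\one_{A^c}$, then for all $s\in[0,1]$
\[
\big|V_M(s)-V_G(s)-x^2V_A(s)\big|\le xV_A(s)+\frac{C\varepsilon\sqrt s}x+CxD(A).
\]
\end{lemma}
\begin{proof}
Let $N=G\one_A$. Then $V_M(s)=V_G(s)+V_N(s)-2\E[(G-\E[G\mid\F_{1-s}])\,G\,\one_A]$. The first two factors in the last expectation have $L^\ell$ norms $O(\sqrt{\ell s})$ and $O(\sqrt\ell)$. By H\"older's inequality, its absolute value is at most $C\ell\sqrt s\,(2f)^{1-2/\ell}\le C\varepsilon\sqrt s/x$.

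Next, $N=x\one_A+N'$, where $N'=(Y-x)_+-|G-x|\one_{A\triangle A_0}$. The Gaussian Poincar\'e inequality and the bound $(G-x)^2\le|Y_+^2-x^2|$ give $V_{N'}(s)\le2fs+2D(A)$. By Cauchy--Schwarz, $|V_N-x^2V_A|\le xV_A+(x+1)V_{N'}$. Since $xf=O(\varepsilon/x)$, the lemma follows.
\end{proof}

\subsection{Lowering the upper bound}\label{sec:upper}

\begin{lemma}\label{lem:upper}
We have $\liminf(\mu_*-\mu)/\Delta\ge\K(p_\infty)$.
\end{lemma}
\begin{proof}
Fix $\theta\in\Theta$ supported in $[0,T]$, with $T\ge1$. Define $w=1/\lambda\in\W$ by
\[
\lambda(0)=1,\qquad\gamma(1-s)=\frac2{xh}\,\theta(s/h^2).
\]
Then $\omega:=w(1)-1=O(h/x)$, $\gamma\le w'\le(1+\omega)^2\gamma$, $I_w=O(h^3/x)$, and $|w|\to1$. By \eqref{eq:test} it suffices to prove that, uniformly in $A$,
\begin{equation}\label{eq:Bgoal}
\mathcal B(A)\ge\Delta\Big(J(\theta)-\int\theta g-o(1)\Big).
\end{equation}
This is clear if $D(A)\ge\mu I_w+\Delta$, because $\K\le1$. Otherwise $D(A)=O(h^3/x)$. Then \eqref{eq:symdiff} with $u=\sqrt h$, together with $h^2=O(x^2\rho)$, gives $\Pp(A\triangle A_0)=O(\rho\sqrt h)=o(f)$. So Lemma \ref{lem:dec} applies with $\zeta=0$.

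Integrate that lemma against $w'(1-s)$, which has mass $\omega$ and is supported in $[0,Th^2]$. Its second error term contributes $O(\varepsilon h^2/x^2)=o(\Delta)$ and its third contributes $O(h)D(A)$. Dividing $Q_w(Y_+)$ by $w(1)$ changes it by at most $\omega I_w=O(h^4/x^2)=o(\Delta)$. By \eqref{eq:slack1}, $\mu I_w-Q_w(Y_+)=\Delta(\int\theta g+o(1))$. Therefore
\begin{equation}\label{eq:Bmid}
\mathcal B(A)\ge(1-o(1))\big(D(A)+x^2Q_w(\one_A)\big)-\Delta\Big(\int\theta g+o(1)\Big).
\end{equation}

Put $Z_t=(Y_{1-(T-t)h^2}-x)/h$ and condition on $\F_{1-Th^2}$. Then $\one_A$ is a $\{0,1\}$-valued functional of the Brownian motion $Z-Z_0$. Moreover $|Y_+^2-x^2|\ge2xh|Z_T|-h^2Z_T^2$. Fix $R$. On $\{|Z_0|\le R\}$, the conditional contribution to $D(A)+x^2Q_w(\one_A)$ is thus at least $2xh\,(j_T(Z_0)-o(1))$. Elsewhere it is nonnegative. Since $xh\to0$, the density of $Z_0$ is $(1+o(1))\rho h$ on $[-R,R]$. Hence
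\[
D(A)+x^2Q_w(\one_A)\ge\Delta\Big(\int_{-R}^Rj_T-o(1)\Big).
\]
Insert this in \eqref{eq:Bmid} and let $R\to\infty$ to obtain \eqref{eq:Bgoal}.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

\begin{lemma}\label{lem:lower}
We have $\limsup(\mu_*-\mu)/\Delta\le\K(p_\infty)$.
\end{lemma}
\begin{proof}
Fix an integer $T$ with $c_1\sqrt T\ge10$, and let $\delta<1/2$ be the reciprocal of an integer. Take the mixture of local rules $\eta_j$ given by Lemma \ref{lem:K} for $p_\infty$ and $\mathcal R=\{\delta,2\delta,\dots,T\}$. From it we build a mixture that satisfies Lemma \ref{lem:tests}(b).

\emph{The abandoned sets.} For $y=x+h\xi$ put
\[
Z_t=(Y_{1-(T+2\delta-t)h^2}-y)/h\quad(0\le t\le T+2\delta),\qquad A_j=\{\eta_j((Z_t)_{t\le T})=1\}.
\]
Thus $A_j\in\F_{1-2\delta h^2}$. Uniformly for bounded $\xi$, the density of $Z_0$ divided by $\rho h$ tends to $1$ pointwise and is at most $2e^{|z|}$. The rules are local, so the integrands below have Gaussian decay in $z$. Dominated convergence gives, uniformly for bounded $\xi$ and $0\le s\le T$,
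\begin{align}
\overline{V_A}(h^2s)&=\rho h\,\big(\bar\vv((s-2\delta)_+)+o(1)\big),\label{eq:tr1}\\
\overline{D_y(A)}&=\Delta\,(\bar\cc+\delta+o(1)),\label{eq:tr2}\\
\Pp(A_j\triangle\{Y>y\})&=\rho h\,(d_j+o(1)),\label{eq:tr3}
\end{align}
where $d_j<\infty$ does not depend on $\xi$. For \eqref{eq:tr2} we used $\mathbf E[(Z_{T+2\delta})_+-Z_{T+2\delta}\,\eta_j]=\cc(\eta_j)+\delta$.

Now $\Pp(Y>y)=f-(\xi+o(1))\rho h$, and $\overline{\Pp(A)}$ is continuous in $\xi$. By \eqref{eq:tr3} we can choose $|\xi|\le1+\max_jd_j$ so that $\overline{\Pp(A)}=f$. Then $\Pp(A_j)=f+O(\rho h)\le2f$ for each $j$. Applying \eqref{eq:D} at $x$ and at $y$, we get
\begin{equation}\label{eq:cost}
\overline{\E M_A^2}-\mu=\overline{D(A)}\le\overline{D_y(A)}\le\Delta\,(\K(p_\infty)+2\delta+o(1))\le2\Delta .
\end{equation}

\emph{The random variables.} Let $\zeta$ be the least nonnegative number with $\Phi(\kappa-\zeta)\le\mu$. By \eqref{eq:scales}, $\zeta=O(\varepsilon/x)$. If $\zeta>0$, then $a=O(\varepsilon/x)$ and hence $bh^2\sim\varepsilon$. In all cases $\zeta^2=O(\Delta/x)$. Put $G=\max(Y,\zeta)$ and $M_j=G\one_{A_j^c}$. Then $\{M_j<Y\}\subset A_j$, and
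\[
\overline{\E M^2}\le\overline{\E M_A^2}+\zeta^2\le\mu+\Delta\,(\K(p_\infty)+2\delta+o(1)).
\]
It remains to show that $\int_0^r(\mu s-\overline{V_M}(s))\,ds\ge0$ for all $r\le1$. We consider three ranges.

\emph{Short times.} For $s\le2\delta h^2$ the event $A_j$ belongs to $\F_{1-s}$. So $V_{M_j}(s)\le V_G(s)\le\mu s$, by \eqref{eq:VG} and the choice of $\zeta$.

\emph{Times of order $h^2$.} Note that $x\Delta=2\varepsilon h^2$. Lemma \ref{lem:dec}, \eqref{eq:slack1}, \eqref{eq:tr1} and \eqref{eq:cost} give, uniformly for $s\le T$,
\[
\mu h^2s-\overline{V_M}(h^2s)=\varepsilon h\,\big(g(s)-\bar\vv((s-2\delta)_+)+o(1)\big).
\]
If $2\delta\le r\le T$, the interval $[r-2\delta,r-\delta]$ contains a point of $\mathcal R$. Hence
\[
\int_0^rg-\int_0^{r-2\delta}\bar\vv\ \ge\ \int_{r-\delta}^rg\ \ge\ \delta g(\delta)>0 .
\]
For small $f$ this proves the required inequality for all upper limits in $[2\delta h^2,Th^2]$.

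\emph{Long times.} Let $s\ge Th^2$. By \eqref{eq:symdiff} with $u=h$ and by \eqref{eq:cost},
\[
\overline{V_A}(s)\le V_{A_0}(s)+\overline{\Pp(A\triangle A_0)}\le\rho\sqrt s+7\rho h\le8\rho\sqrt s .
\]
Lemma \ref{lem:dec} gives $\overline{V_M}(s)\le V_G(s)+9\varepsilon\sqrt s$ for small $f$. By \eqref{eq:slack2} and the choice of $T$, this is at most $\mu s$.

Lemma \ref{lem:tests}(b) now gives $\mu_*\le\mu+\Delta(\K(p_\infty)+2\delta+o(1))$. Let $\delta\to0$.
\end{proof}

\subsection{Larger fractions of errors}

\begin{lemma}\label{lem:large}
For all $\kappa_0,x_0$ there is $c>0$ such that $\mu_*\ge(1+c)\mu$ whenever $|\kappa|\le\kappa_0$ and $0<x\le x_0$.
\end{lemma}
\begin{proof}
In this range $\mu\asymp x^3$. Let $Y'$ be a conditionally independent copy of $Y$ given $\F_{1-s}$. Given $Y$, it is normal with mean $Y-s(Y-\kappa)$ and variance $2s-s^2$. If $x-\min(x/2,\sqrt s)\le Y\le x$, it therefore exceeds $x$ with probability at least $c$. Writing the conditional variance as half the mean squared difference of two copies, we get
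\[
V_{M_{A_0}}(s)\ge cx^2\min(x,\sqrt s)\ge c\mu\sqrt s .
\]
Fix $r\in(0,1)$, depending only on $\kappa_0$ and $x_0$, such that $V_{M_{A_0}}(s)\ge16\mu s$ for $s\le r$. Let $\lambda(0)=1$. Let $\gamma$ vanish before $1-r$ and be a positive constant afterwards, with $\omega=w(1)-1\le1/4$. Then $\omega r/8\le I_w\le\omega$.

If $D(A)\ge2\mu I_w$, then $\mathcal B(A)\ge\mu I_w$. Otherwise, splitting according to whether $|Y_+^2-x^2|\le\sqrt\omega\,x^2$ gives
\[
\E(M_A-M_{A_0})^2=\E[Y_+^2;A\triangle A_0]\le C\mu\sqrt\omega+2D(A)/\sqrt\omega\le C\mu\sqrt\omega .
\]
Thus $Q_w(M_A)\ge\frac12Q_w(M_{A_0})-C\mu\omega^{3/2}\ge4\mu I_w$ if $\omega$ is a small enough constant. Again $\mathcal B(A)\ge\mu I_w$, and \eqref{eq:test} completes the proof.
\end{proof}

The bounds of this section combine into our main result.

\begin{theorem}\label{thm:main}
Fix $\kappa_0>0$ and let $\ell=\log(1/f)$.

(a) There are $c,C>0$, depending only on $\kappa_0$, such that for all $0\le\kappa\le\kappa_0$ and $0<f<\Phi(\kappa)$,
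\[
c\,\frac{f^3\ell^4}{\kappa^2+f\ell^{3/2}}\ \le\ 1-\frac{\alpha_*(\kappa,f)}{\aGD(\kappa,f)}\ \le\ C\,\frac{f^3\ell^4}{\kappa^2+f\ell^{3/2}} .
\]

(b) Let $\K$ be as in \eqref{eq:K}, and let $p,\Delta$ be as in \eqref{eq:ab}--\eqref{eq:h}. As $f\to0$, uniformly in $0\le\kappa\le\kappa_0$,
\[
\alpha_*(\kappa,f)=\aGD(\kappa,f)-(1+o(1))\,\alpha_c(\kappa)^2\,\K(p)\,\Delta .
\]
In particular, \eqref{eq:i2} holds for every fixed $\kappa\ge0$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:upper} and \ref{lem:lower} prove \eqref{eq:aim}. Every sequence has a subsequence on which $p$ converges, and $\K$ is continuous and positive. So $\mu_*-\mu\sim\K(p)\Delta$ uniformly in $\kappa$. Both $\mu$ and $\mu_*$ tend to $1/\alpha_c$, and Theorem \ref{thm:var} gives (b).

For fixed $\kappa>0$ we have $p\to1$ and $h\sim\varepsilon/a$, so $\Delta\sim2x^8f^3/a^2\sim32f^3\ell^4/a^2$. For $\kappa=0$ we have $p=0$, $b=\sqrt2/(3\pi)$ and $\alpha_c=2$, and $\Delta\sim2x^5f^2/b\sim24\pi f^2\ell^{5/2}$. This gives \eqref{eq:i2}.

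In general $a\asymp\kappa$, $\varepsilon\asymp f\ell^{3/2}$ and $h^2\asymp\varepsilon^2/(\kappa^2+\varepsilon)$. So (b) implies (a) for $f$ below some $f_0(\kappa_0)$. For $f\ge f_0$ the fraction in (a) is bounded above and below, and the claim follows from Lemma \ref{lem:large}.
\end{proof}

Informally, allowing a small fraction of errors raises the capacity by about $2\alpha_c^2f\ell$. The Gardner--Derrida formula overestimates this gain by a relative amount of order $f^2\ell^3$ when $\kappa>0$, and of order $f\ell^{3/2}$ when $\kappa=0$. The two regimes meet where $\kappa^2$ is of order $f\ell^{3/2}$.

\section{Negative spherical perceptron with limited errors ($\kappa<0$)}\label{sec:neg}

Fix $\kappa<0$. Constant $w$ is now not optimal even as $f\to0$, so we expand around the optimizers of the error-free problem. Put
\[
F_w(\infty)=\inf_{M\ge Y}\|M\|_w^2,\qquad F(L)=\sup_{w\in\W,\,|w|=1}F_w(L),\qquad\mu_0=F(\infty).
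\]
Let $\W_\nu=\{w\in\W:|w|=1,\ F_w(\infty)\ge\mu_0-\nu\}$, and define
\begin{equation}\label{eq:sigma}
\Sigma(w)=\max_{0\le t\le1}\frac1{w(t)}\int_0^tw^2,\qquad\sigma(\kappa)=\lim_{\nu\downarrow0}\ \inf_{w\in\W_\nu}\Sigma(w).
\end{equation}

\subsection{Nearly optimal weights}

\begin{lemma}\label{lem:tight}
For each $\delta\in(0,1/2]$ there are $t_0<1$ and $\nu>0$ such that $\int_{t_0}^1w\le\delta$ for all $w\in\W_\nu$. On $[0,t_0]$ the functions $w,\lambda,\gamma$ are bounded uniformly over $\W_\nu$. Moreover $\mu_0>\E Y_+^2$ and $0<\sigma(\kappa)<1$.
\end{lemma}
\begin{proof}
For small $s$ let $\tilde w=1/(\lambda+s^2)$ and $t_0=1-s^3$. Then $|\tilde w|\le1+s-\int_{t_0}^1w$. On $[0,1-s]$ we have $w\le1/s$, and so $w\le(1+s)\tilde w$. Let $N=\max(B_1-B_{1-s},s^{1/4})$. Then $\|N\|_w^2\le(\E N)^2+\Pp(B_s>s^{1/4})$, which tends to $0$ with $s$. If $M\ge Y$, then also $\E[M\mid\F_{1-s}]+N\ge Y$. Since $F_{\tilde w}(\infty)\le\mu_0|\tilde w|$, every $w\in\W_\nu$ satisfies
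\[
\sqrt{\mu_0-\nu}\le\Big((1+s)\,\mu_0\Big(1+s-\int_{t_0}^1w\Big)\Big)^{1/2}+\|N\|_w .
\]
Taking $s$ and $\nu$ small proves the first claim. Concavity of $\lambda$ gives $w(t)\le w(0)/(1-t)$ and $\gamma(t)\le\lambda(0)/(1-t)$. We have $w(0)\le1$, and $\int_0^{t_0}w\ge1/2$ forces $w(0)\ge c$. This proves the second claim.

Next, $V_{Y_+}(s)/s\to\Phi(\kappa)$ as $s\to0$, and $\Phi(\kappa)-\E Y_+^2=-\kappa\E Y_+>0$. Take a nonconstant $w\in\W$ with $w(0)=1$, with $w'$ supported near $1$ and with $w(1)$ close to $1$. Lemma \ref{lem:tests}(a) gives $F_w(\infty)>|w|\,\E Y_+^2$. Hence $\mu_0>\E Y_+^2$.

Fix a small $\nu$, so that $w(0)\ge c$ on $\W_\nu$. Taking $t=1/2$ gives $\Sigma(w)\ge w(0)/4$, so $\sigma>0$. Suppose that $\lambda(t)\int_0^tw^2\ge1-\delta'$ for some $t$. Then $t\ge\int_0^tw\ge1-\delta'$ and $\int_0^tw\,(1-w/w(t))\le\delta'$. Thus $t-1/w(t)\le\delta'/c$, which gives $w(t)\le1+O(\delta')$. It follows that
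\[
F_w(\infty)\le\|Y_+\|_w^2\le w(t)\E Y_+^2+\delta'\le\E Y_+^2+O(\delta').
\]
For small $\delta'$ and $\nu$ this contradicts $w\in\W_\nu$. So $\sigma<1$.
\end{proof}

\subsection{Estimating $F(L)$}

Let $|w|=1$. For $L\in(0,\infty]$ define
\[
u_L(t,y)=\inf_M\Big\{w(t)(\E M)^2+\int_t^1w\,\E\dot M^2+L\,\Pp(M<y+B_1-B_t)\Big\},
\]
where $M$ depends only on the increments of $B$ after time $t$. Write $u=u_\infty$ and $R=u-u_L\ge0$. Then $F_w(L)=u_L(0,\kappa)$. By Lemma \ref{lem:control} on $[t,1]$, $u_L$ is the value function of the control problem with dynamics $dX=-\gamma v\,dt+dB$, running cost $\gamma v^2$ and terminal cost $\min(L,w(1)(X_1)_+^2)$. Since $\gamma$ is a step function, the Cole--Hopf formula and the usual verification argument show that $u_L$ is smooth in $y$ for $t<1$ and solves
\begin{equation}\label{eq:pde}
\mathcal Lu_L:=\partial_tu_L+\tfrac12u_L''-\tfrac\gamma4(u_L')^2=0 .
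\end{equation}
Here primes on $u_L$ denote derivatives in $y$.

The function $u_L$ is nonnegative and nondecreasing in $y$. Substituting $M=y+M'$ shows that $u_L-w(t)y^2$ is concave in $y$, and therefore $(u_L')^2\le4wu_L$. For $L=\infty$ the constraint forces $\E M\ge y$, and $M=y_++B_1-B_t$ is allowed. Hence
\begin{equation}\label{eq:ubounds}
wy_+^2\le u\le wy_+^2+1,\qquad 0\le u_L'\le2wy_++2\sqrt w .
\end{equation}

\begin{lemma}\label{lem:R}
Let $\Lambda(\tau,r)=\E((\sqrt r+\sqrt\tau B_1)^2-L)_+$. Then $R(t,y)\le\Lambda\big(\int_t^1w,\,u(t,y)\big)$.
\end{lemma}
\begin{proof}
The heat equation gives $\Lambda_\tau=2r\Lambda_{rr}+\Lambda_r$. The variable $(\sqrt r+\sqrt\tau B_1)^2$ has the law of $\tau\chi^2_{2N+1}$, where $N$ is Poisson with mean $r/(2\tau)$. The sequence $k\mapsto\E(\tau\chi^2_{2k+1}-L)_+$ is convex, with increments in $[0,2\tau]$. So $0\le\Lambda_r\le1$ and $\Lambda_{rr}\ge0$. The function $\underline u=u-\Lambda(\int_t^1w,u)$ equals $u_L$ at $t=1$, and
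\[
\mathcal L\underline u=w\Lambda_\tau-\tfrac12\Lambda_{rr}(u')^2+\tfrac\gamma4\Lambda_r(1-\Lambda_r)(u')^2\ge w(\Lambda_\tau-2u\Lambda_{rr})\ge0 .
\]
Its derivative in $y$ has linear growth. By It\^o's formula, $\underline u(t,X_t)+\int^t\gamma v^2$ is a submartingale under every control. Hence $\underline u\le u_L$.
\end{proof}

\begin{lemma}\label{lem:rate}
As $L\to\infty$, $\ \mu_0-F(L)=\exp\big(-L/(2\sigma(\kappa))+o(L)\big)$.
\end{lemma}
\begin{proof}
Fix a small $\delta$ and take $t_0,\nu$ from Lemma \ref{lem:tight} applied with $\delta^4$. Decrease $\nu$ so that $\Sigma(w)\ge\sigma-\delta$ on $\W_\nu$. All estimates below are uniform over $w\in\W_\nu$, and constants may depend on $\delta$.

Let $q=(u'+u_L')/4$, and let $X$ solve $dX=-\gamma\,q(t,X)\,dt+dB$ on $[0,t_0]$, with $X_0=\kappa$. Subtracting the two equations \eqref{eq:pde} shows that $R(t,X_t)$ is a martingale. Since $w'=\gamma w^2$,
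\begin{equation}\label{eq:wX}
d(wX)=\gamma w\,(wX-q)\,dt+w\,dB .
\end{equation}

\emph{Upper bound on $R(0,\kappa)$.} Let $t\le t_0$ and $0\le\sqrt{w(t)}\,y\le(1-\delta)\sqrt L$. For large $L$, Lemma \ref{lem:R} and \eqref{eq:ubounds} give $R(t,y+1)\le1$. Comparing the concave function $u_L-wy^2$ at $y$ and $y+1$ gives $u_L'(t,y)\ge2wy-2$. The same holds for $u$. So $q\ge wy-1$ in this region.

Let $\tau$ be the first time at which $\sqrt w\,X=(1-\delta)\sqrt L$. If $\tau\le t_0$, integrate \eqref{eq:wX} from the last zero of $X$ before $\tau$. This gives
\[
\sup_{0\le s\le t\le t_0}\frac1{\sqrt{w(t)}}\int_s^tw\,dB\ \ge\ (1-\delta)\sqrt L-C .
\]
The Gaussian process on the left has variance at most $\Sigma(w)$, and its supremum has bounded mean. Gaussian concentration therefore bounds $\Pp(\tau\le t_0)$. On that event $R(\tau,X_\tau)\le L+1$. On its complement, Lemma \ref{lem:R} and $\int_{t_0}^1w\le\delta^4$ give $R(t_0,X_{t_0})\le\exp(-L/(2\delta^2)+o(L))$. By optional stopping,
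\begin{equation}\label{eq:Rup}
R(0,\kappa)\le\exp\Big(-\frac{(1-\delta)^2L}{2\Sigma(w)}+o(L)\Big)+\exp\Big(-\frac L{2\delta^2}+o(L)\Big).
\end{equation}

\emph{Lower bound on $R(0,\kappa)$.} Since $w$ is nondecreasing and $\int_{t_0}^1w\le\delta^4$, there is $t\le t_0$ with $\lambda(t)\int_0^tw^2\ge\Sigma(w)-\delta^4\ge\sigma-2\delta$. For $\vartheta>0$ consider the event
\[
\sup_{s\le t}\Big|B_s-\vartheta\int_0^sw\Big|\le1 .
\]
By the Cameron--Martin formula and symmetry, it has probability at least $c\exp(-\frac12\vartheta^2\int_0^tw^2)$. On this event all forward increments of $B$ in $[0,t]$ are at least $-2$. While $X<0$ its drift is at least $-\gamma\sqrt w$, by \eqref{eq:ubounds}. So $X\ge-C$ on $[0,t]$, and hence $wX-q\ge-C$. Now \eqref{eq:wX} and integration by parts give $w(t)X_t\ge\vartheta\int_0^tw^2-C$. Choose $\vartheta$ so that the right side equals $\sqrt{w(t)(L+1)}$. Then $u(t,X_t)\ge L+1$, while $u_L\le L$, so $R(t,X_t)\ge1$. The martingale property yields
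\begin{equation}\label{eq:Rlow}
R(0,\kappa)\ge\exp\Big(-\frac L{2(\sigma-2\delta)}-o(L)\Big).
\end{equation}

To conclude, write $\mu_0-F(L)=\inf_w\{\mu_0-F_w(\infty)+R(0,\kappa)\}$. Outside $\W_\nu$ the expression in braces exceeds $\nu$, and inside it is bounded below by \eqref{eq:Rlow}. In the other direction, by \eqref{eq:sigma} we can choose, for each large $L$, a weight $w\in\W_{\exp(-L^2)}$ with $\Sigma(w)\le\sigma+\delta$, and apply \eqref{eq:Rup}. Letting $\delta\to0$ proves the lemma.
\end{proof}

This estimate determines the capacity gained by allowing a small fraction of errors.

\begin{theorem}\label{thm:neg}
Let $\kappa<0$ and $\alpha_0=1/\mu_0$. Then $\alpha_0<\alpha_c(\kappa)$, $0<\sigma(\kappa)<1$, and as $f\to0$,
\[
\alpha_*(\kappa,f)=\alpha_0+(2\sigma(\kappa)+o(1))\,\alpha_0^2\,f\log(1/f).
\]
\end{theorem}
\begin{proof}
The inequalities are in Lemma \ref{lem:tight}. By \eqref{eq:mustar}, $\mu_0-\mu_*=\inf_{L>0}\{\mu_0-F(L)+Lf\}$. Fix a small $\delta$. At $L=(2\sigma+\delta)\ell$, Lemma \ref{lem:rate} gives $\mu_0-F(L)=o(f)$. For $L\le(2\sigma-\delta)\ell$, the same lemma and the monotonicity of $F$ show that $\mu_0-F(L)$ is of larger order than $f\ell$. For all other $L$ we have $Lf\ge(2\sigma-\delta)f\ell$. Hence $\mu_0-\mu_*\sim2\sigma f\ell$, and Theorem \ref{thm:var} finishes the proof.
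\end{proof}

\section{Conclusion}\label{sec:conc}

We have measured the distance between the upper bound of \cite{Sto} and the true storage capacity with errors. For $\kappa\ge0$ the relative distance is known up to constant factors at every error fraction, and to leading order as $f\to0$. This gives a precise form to both suggestions made in \cite{Sto}: the Gardner--Derrida formula is not exact, and for small $f$ it is very close to the truth. For $\kappa<0$ the formula is already inexact in the limit $f\to0$, and the gain due to errors carries an additional factor $\sigma(\kappa)<1$.

Several questions remain. The constants $\K(p)$ and $\sigma(\kappa)$ are given by variational problems, and we have no closed form for them. Some relative errors in the proof of Theorem \ref{thm:main}(b) are only of order $\ell^{-1/2}$, so the leading term need not be numerically accurate at moderate $f$. Our results concern Gaussian patterns, and we have not treated binary ones. Finally, the lower bounds show that suitable weight vectors exist, but they do not provide an algorithm for finding them.

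\begin{thebibliography}{99}

\bibitem{AC} A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.} 45, 2017. arXiv:1606.05335.

\bibitem{Bou} M. Bouten. Replica symmetry instability in perceptron models. \emph{J. Phys. A} 27:6021--6023, 1994.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem{FPSUZ} S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi. Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems. \emph{SciPost Phys.} 2:019, 2017.

\bibitem{Gar} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21:257--270, 1988.

\bibitem{GD} E. Gardner and B. Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A} 21:271--284, 1988.

\bibitem{GR} G. Gy\"orgyi and P. Reimann. Beyond storage capacity in a single model neuron: continuous replica symmetry breaking. \emph{J. Stat. Phys.} 101, 2000. arXiv:cond-mat/0003360.

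\bibitem{MEZ} P. Majer, A. Engel and A. Zippelius. Perceptrons above saturation. \emph{J. Phys. A} 26:7405, 1993.

\bibitem{MZZ} A. Montanari, Y. Zhong and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824, 2021.

\bibitem{MZ} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

\bibitem{Mou} J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715, 2023.

\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, September 24, 2026. Available at \texttt{github.com/openai/math}.

\bibitem{ST} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.} 234:383--422, 2003.

\bibitem{StoNeg} M. Stojnic. Negative spherical perceptron. arXiv:1306.3980, 2013.

\bibitem{Sto} M. Stojnic. Spherical perceptron as a storage memory with limited errors. arXiv:1306.3809, 2013.

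\bibitem{WS} W. Whyte and D. Sherrington. Replica-symmetry breaking in perceptrons. \emph{J. Phys. A} 29:3063, 1996.

\end{thebibliography}

\end{document}
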